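# Empirical Risk Minimization with Relative Entropy Regularization: Generalization at Every Temperature for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free generalization bounds are proved for empirical risk minimization with relative entropy regularization (ERM-RER). They hold for every regularization factor, every log-concave $\sigma$-finite reference measure on $\mathbb R^d$, and every convex or truncated convex loss. The loss may be unbounded, non-Lipschitz or infinite. In this generality, uniform convergence fails and the mutual and lautum informations can be infinite. The generalization gap and the conditional mutual information are nonetheless controlled by one explicit quantity. For convex losses, this quantity grows at most logarithmically in the inverse regularization factor. With noiseless data and a flat reference, it is $O(d)$ uniformly in that factor. Optimal high-probability risk bounds without logarithmic terms follow, also for noisy data and Bayesian posteriors when the excess loss is bounded below. The main tool is a random Helly theorem for log-concave measures.

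## I. Introduction

The solution to the ERM-RER problem is a Gibbs measure, which tilts a reference measure $Q$ by the empirical risk at a temperature $\lambda$. It is a basic object in the statistical physics of learning [2], [3], in PAC-Bayesian theory [4], [5], and in information theory [6], [7]. Perlaza, Bisson, Esnaola, Jean-Marie and Rini [1] allow $Q$ to be $\sigma$-finite. They show that a suitable $\lambda$ concentrates the solution on models of small *empirical* risk, and they bound a sensitivity by the lautum information. Concentration calls for a small $\lambda$, however, and the lautum information can diverge as $\lambda\to0$. Whether the solution still generalizes in this regime is left open.

For bounded losses and $n$ data points, the standard bounds on the expected gap have order $1/(n\lambda)$ [6]–[8]. They are vacuous when $\lambda\ll1/n$. Bounds valid at lower temperatures [5], [9], [10] pay the logarithm of the inverse reference mass of the good models. This cost is typically $d\log n$, and it is unbounded over data distributions. Localization [4], [5] removes it under moment conditions on the loss and restrictions on $\lambda$. For classification at zero temperature, [3] gives the rate $d/n$ on average over a target drawn from $Q$. There are also general obstacles. Mutual information and PAC-Bayesian bounds with a fixed prior fail already for thresholds [11], [12]. Uniform convergence fails for convex losses in the plane [13].

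This paper gives two groups of results. The first concerns optimality. Theorem 1 bounds the generalization gap at every $\lambda$ by a complexity $\Gamma$ that involves neither reference mass nor moments of the loss. It yields the optimal rate $(d+\log(1/\epsilon))/n$ for noiseless problems and an oracle inequality for noisy ones. The second concerns sensitivity. Theorem 4 bounds the effect of withholding a random quarter of the data. Theorem 6 deduces that the conditional mutual information (CMI) of Steinke and Zakynthinou [14] is $O(\mathbb E\Gamma)$. No distribution-free guarantee for the Gibbs measure, at any rate, appears to have been published in this generality.

The closest results concern other algorithms. The rate $d/n$ is known for minimizers of random convex programs [15] and for stable compression schemes of size $d$ [16], whose CMI is $O(d)$ [17]. The weaker evaluated CMI is $O(d)$ for a particular majority vote over any class of VC dimension $d$ [18]. A Gibbs measure, by contrast, is not determined by a few data points.

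Three known ideas are used below. A random subsample contains a small certificate with probability exponential in its size [16], [19]. Priors can be built from part of the data [20]. Polarity gives volumetric Helly theorems [21], [22].

Section II fixes the setting. Sections III and IV state the optimality and sensitivity results, and Section V discusses their scope. The appendices give the proofs in logical order.

## II. Problem Formulation

### A. Empirical Risk Minimization

Models are vectors $\theta\in\mathbb R^d$, with $d\ge1$. Data points lie in a measurable space $\mathcal Z$. The dataset $\boldsymbol Z=(Z_1,\dots,Z_n)$ has independent entries with an arbitrary common law $\mu$. Given a loss $\ell$, the empirical risk is
$$\mathsf L_{\boldsymbol z}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i).$$

### B. Notation and Assumptions

A *closed convex* function is a lower semicontinuous convex map $\mathbb R^d\to(-\infty,+\infty]$. Two assumptions hold throughout.

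**(A1)** The reference measure is $\mathrm dQ=e^{-V(\theta)}\mathrm d\theta$, with $V$ closed convex. Its mass may be infinite.

**(A2)** The loss is $\ell(\theta,z)=\min\{h(\theta,z),B\}$, where $B\in(0,+\infty]$, $h$ is jointly measurable, and each $h(\cdot,z)$ is closed convex.

Assumption (A1) covers Gaussian and Laplace priors and the Lebesgue measure on a closed convex set. In (A2), the choice $B=+\infty$ gives all closed convex losses. Finite $B$ gives nonconvex losses such as the ramp loss, or the zero–one loss when the models that fit a data point form a closed convex set.

The letter $C$ denotes absolute constants that may change between occurrences. Logarithms are natural, $\epsilon\in(0,1)$, and $|A|$ denotes volume or cardinality.

### C. Relative Entropy Regularization

For $\lambda>0$, the ERM-RER problem minimizes $\int\mathsf L_{\boldsymbol z}\,\mathrm dP+\lambda D(P\|Q)$ over probability measures $P$. Its solution is the Gibbs measure $P_{\boldsymbol z}$ [1], with Lebesgue density
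$$p_{\boldsymbol z}(\theta)=\frac{\exp(-V(\theta)-\mathsf L_{\boldsymbol z}(\theta)/\lambda)}{\int\exp(-V-\mathsf L_{\boldsymbol z}/\lambda)}.\tag{1}$$
A dataset is *admissible* if the denominator is positive and finite. It is assumed that $\boldsymbol Z$ is almost surely admissible, and $\Theta$ denotes one draw from $P_{\boldsymbol Z}$. For a model $\theta^\star$, write
$$\Delta=V(\theta^\star)-\inf V.$$
Thus $\Delta=0$ for the Lebesgue measure on a closed convex set containing $\theta^\star$.

## III. Optimality

In [1], the measure $P_{\boldsymbol z}$ is called $(\delta,\epsilon)$-optimal if $P_{\boldsymbol z}(\mathsf L_{\boldsymbol z}\le\delta)>1-\epsilon$. The following quantity governs the passage from such empirical statements to the population.

**Definition 1 (Complexity).** For a model $\theta$ and a dataset $\boldsymbol z$,
$$\Gamma(\theta,\boldsymbol z)=\min_{\tau\ge1}\left\{d\log(e\tau)+\sum_{i=1}^n\min\Big\{1,\frac{\ell(\theta,z_i)^2}{(\tau n\lambda)^2}\Big\}\right\}+\big|\{i:\ell(\theta,z_i)=B\}\big|.$$

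Wherever $p_{\boldsymbol z}(\theta)>0$, it satisfies
$$\Gamma\le d+2\,|\{i:\ell(\theta,z_i)\ne0\}|,\tag{2}$$
$$\Gamma\le d+\mathsf L_{\boldsymbol z}(\theta)/\lambda\qquad\text{if }B=+\infty\text{ and }\ell\ge0,\tag{3}$$
$$\Gamma\le 2d+\frac d2\log\Big(1+\frac{\sum_i\ell(\theta,z_i)^2}{d\,n^2\lambda^2}\Big)\qquad\text{if }B=+\infty.\tag{4}$$
For (2) and (3), take $\tau=1$. For (4), let $\tau^2$ be the argument of the logarithm. When $B=+\infty$, any finite measurable function of $z$ may first be subtracted from $\ell$, since this leaves (1) unchanged.

The main result applies to any bounded performance criterion, which need not be convex or related to $\ell$.

**Theorem 1.** *Let $g:\mathbb R^d\times\mathcal Z\to[0,1]$ be measurable. Put $r(\theta)=\int g(\theta,z)\,\mathrm d\mu(z)$ and $\hat r(\theta)=\frac1n\sum_ig(\theta,Z_i)$. For every $\lambda>0$, with probability at least $1-\epsilon$,*
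$$|r(\Theta)-\hat r(\Theta)|\le C\left(\sqrt{\frac{\hat r(\Theta)\Lambda}{n}}+\frac\Lambda n\right),\qquad\Lambda=\Gamma(\Theta,\boldsymbol Z)+\log\frac1\epsilon.\tag{5}$$

*Proof:* See Appendix E. ∎

**Corollary 1.** *Each of the following holds with probability at least $1-\epsilon$.*

*(a) Let $\ell(\theta,z)=\mathbf 1\{\theta\notin\mathcal C_z\}$, with each $\mathcal C_z$ closed and convex. For any $\lambda>0$, even one chosen measurably from the dataset,*
$$\mu\{z:\Theta\notin\mathcal C_z\}\le C\Big(\mathsf L_{\boldsymbol Z}(\Theta)+\frac{d+\log(1/\epsilon)}n\Big).$$

*(b) If instead $P_{\boldsymbol z}$ is $Q$ conditioned on $\bigcap_i\mathcal C_{z_i}$, then $\mu\{z:\Theta\notin\mathcal C_z\}\le C(d+\log(1/\epsilon))/n$.*

*(c) Let $B=+\infty$, $\ell\ge0$, and $\ell(\theta^\star,Z_1)=0$ almost surely. For every $\lambda>0$, (5) holds with $\Lambda=d+\Delta+\log(1/\epsilon)$, and*
$$\int\min\{\ell(\Theta,z),n\lambda\}\,\mathrm d\mu(z)\le C\lambda\Lambda.$$

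*Proof:* See Appendix E. ∎

By (a), a $(\delta,\epsilon)$-optimal solution has population error $O(\delta+(d+\log(1/\epsilon))/n)$ with probability at least $1-2\epsilon$. This covers multiclass and structured linear prediction with any number of labels. No algorithm improves the order in (b), by the lower bound of [23] for linear classifiers. The next example, in the spirit of [13], shows that (A1) cannot be dropped and that uniform convergence cannot give these results.

**Example 1.** Take the half-planes bounding a regular polygon with $N=n2^n$ sides, where $n\ge2$. A data point selects each half-plane independently with probability $1/2$, and $\mathcal C_z$ is their intersection. Let $Q$ give unit mass to the polygon and to each of the $N$ regions violating exactly one half-plane.

With probability at least $1-e^{-n}$, some half-plane is never selected. In that case, the rule in (b) has population error $1/2$ with probability at least $1/2$. Under any log-concave probability measure with full support, the same rule has expected error $O(1/n)$.

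For noisy data, a lower bound on the excess loss suffices. Nothing is required of its upper tail.

**Theorem 2.** *Let $B=+\infty$ and $b>0$. Let $\theta^\star$ have finite losses, and suppose that*
$$x(\theta,z):=\ell(\theta,z)-\ell(\theta^\star,z)\ge-b\qquad\text{whenever }V(\theta)<\infty.$$
*Put $\bar x=\min\{x,b\}$. For every $\lambda>0$ and $\eta\in(0,1]$, with probability at least $1-\epsilon$,*
$$\int\Big(\bar x-\frac\eta b\bar x^2\Big)(\Theta,z)\,\mathrm d\mu(z)\le\lambda\Big(\Delta+2d+2\log\frac2\epsilon\Big)+\frac{Cb}{\eta n}\Big(d\log\Big(e+\frac b{\eta n\lambda}\Big)+\log\frac1\epsilon\Big).\tag{6}$$

*Proof:* See Appendix F. ∎

**Corollary 2.** *Each of the following holds with probability at least $1-\epsilon$.*

*(a) Let $B=+\infty$, $\ell\ge0$ and $\ell(\theta^\star,\cdot)\le b$. Put $L^\star=\int\ell(\theta^\star,z)\,\mathrm d\mu$ and $\Lambda=d+\Delta+\log(1/\epsilon)$. For $\lambda=\max\{2b/n,\sqrt{bL^\star/(n\Lambda)}\}$,*
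$$\int\min\{\ell(\Theta,z),b\}\,\mathrm d\mu\le L^\star+C\sqrt{\frac{bL^\star\Lambda}n}+\frac{Cb\Lambda}n.$$

*(b) Let $\rho_\theta$ be probability densities such that $\ell(\theta,z)=-\log\rho_\theta(z)$ is closed convex in $\theta$. Suppose that $\mu$ has density $\rho_{\theta^\star}$ and that $\rho_\theta\le e^b\rho_{\theta^\star}$ for all $\theta$, with $b\ge2$. The Bayesian posterior, which is the case $\lambda=1/n$, satisfies*
$$1-\int\sqrt{\rho_\Theta\,\rho_{\theta^\star}}\le\frac{C\big(bd\log b+b\log(1/\epsilon)+\Delta\big)}n.$$

*Proof:* See Appendix F. ∎

Part (b) needs no smoothness, identifiability or metric entropy condition.

## IV. Sensitivity

The sensitivity in [1] measures the effect of replacing $P_{\boldsymbol z}$ by another measure. Here the replacement is built from part of the dataset, and the densities themselves are compared.

### A. Dataset-Dependent Bounds

The geometric core is the following statement. Given sets $\mathcal C_1,\dots,\mathcal C_m$, write $\mathcal C_I=\bigcap_{i\in I}\mathcal C_i$, with $\mathcal C_\emptyset=\mathbb R^d$.

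**Theorem 3 (Random Helly theorem).** *Let $\nu$ have density $e^{-\Phi}$, with $\Phi$ closed convex. Let $\mathcal C_1,\dots,\mathcal C_m$ be closed convex sets whose intersection $\mathcal C$ satisfies $0<\nu(\mathcal C)<\infty$. If $T$ is a uniformly random subset of $\{1,\dots,m\}$, then*
$$\Pr\big[\nu(\mathcal C_T)\le e^{Cd}\nu(\mathcal C)\big]\ge e^{-Cd}.$$

*Proof:* See Appendix B. ∎

The facets of a cube show that the probability can be exponentially small in $d$. The deterministic theorems [21], [22] keep $2d$ sets and must lose a volume factor $d^{\Omega(d)}$. Using them would introduce a term $d\log d$ in the bounds of this paper.

**Definition 2 (Subsampled measure).** A *seed* $\omega=(\tau,\omega_1,\dots,\omega_n)$ has independent entries. The variable $\tau\in\{1,2,4,\dots\}$ takes each value $t$ with probability $1/(2t)$. Each *mark* $\omega_i$ is uniform on $\{0,1,2,3\}$. Let
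$$w_0(t)=1,\quad w_1(t)=\mathbf 1\{t\le\tfrac14\},\quad w_2(t)=e^{-t},\quad w_3(t)=\max\{3e^{-t}-2,0\}.$$
With $f_i=h(\cdot,z_i)/(n\lambda)$, put
$$q_\omega=e^{-V/\tau}\prod_{i=1}^nw_{\omega_i}(f_i/\tau).$$
Define $\pi_{\omega,\boldsymbol z}=q_\omega/\int q_\omega$ if $0<\int q_\omega<\infty$, and $\pi_{\omega,\boldsymbol z}=0$ otherwise.

The density $\pi_{\omega,\boldsymbol z}$ does not depend on the data points marked $0$. The four weights average exactly to $e^{-t}$ for $t\le1/4$. This identity reduces general losses to the hard constraints of Theorem 3.

**Theorem 4.** *There is an absolute constant $C_0\ge1$ such that, for every admissible $\boldsymbol z$ and $P_{\boldsymbol z}$-almost every $\theta$,*
$$\Pr_\omega\Big[p_{\boldsymbol z}(\theta)\le e^{C_0\Gamma(\theta,\boldsymbol z)}\,\pi_{\omega,\boldsymbol z}(\theta)\Big]\ge e^{-C_0\Gamma(\theta,\boldsymbol z)}.\tag{7}$$

*Proof:* See Appendix C. ∎

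### B. Dataset-Independent Bounds

Averaging over datasets gives an exponential inequality, from which all of Section III follows.

**Theorem 5.** *Let $g$ be a real measurable function such that $g(\theta,Z_1)$ has finite mean $r(\theta)$ and variance $\sigma^2(\theta)$ for each $\theta$. Put*
$$X_i=r(\theta)-g(\theta,Z_i),\qquad G=\sum_iX_i,\qquad v=\sum_iX_i^2+n\sigma^2(\theta).$$
*With all quantities evaluated at $\theta=\Theta$,*
$$\mathbb E\exp\big(G/4-v-3C_0\Gamma\big)\le4.\tag{8}$$

*Proof:* See Appendix D. ∎

Now fix $n$ pairs of data points. Let $U$ be uniform on $\{0,1\}^n$, let $\boldsymbol z_U$ contain the point selected by $U_i$ from the $i$-th pair, and draw $\Theta$ from $P_{\boldsymbol z_U}$. The CMI [14] is the average of $I(\Theta;U)$ over $2n$ independent data points.

**Theorem 6.** *For any $n$ pairs whose $2^n$ selections are admissible,*
$$I(\Theta;U)\le120\,C_0\,\mathbb E\,\Gamma(\Theta,\boldsymbol z_U).$$
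*Hence the CMI is at most $C\,\mathbb E\Gamma(\Theta,\boldsymbol Z)$. It is at most $Cd$ in the setting of Corollary 1(b), and at most $C(d+\Delta)$ for every $\lambda$ in that of Corollary 1(c).*

*Proof:* See Appendix D. ∎

In the setting of Corollary 1(b), the lautum information is infinite whenever the expected error is positive. The reason is that an independent dataset then excludes $\Theta$ with positive probability. For convex losses in $[0,1]$, Theorem 6 and (4) give a CMI of order at most $d\log(e+1/(dn\lambda^2))$. The bound from differential privacy [14] has order $1/(n\lambda^2)$. The remaining logarithm cannot be removed from $\Gamma$.

**Example 2.** Let $Q$ be the Lebesgue measure, $\mu=\mathcal N(0,I_d)$, and $\ell(\theta,z)=\|\theta\|^2/2-\langle\theta,z\rangle$. Fix $\beta=1/(n\lambda)\ge1$ and let $n\to\infty$. Here $\Theta$ is the sample mean plus $\mathcal N(0,\lambda I_d)$ noise, and
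$$\sum_i\ell(\Theta,Z_i)^2\le\frac n2\|\Theta\|^4+2\|\Theta\|^2\Big\|\sum_iZ_iZ_i^{\mathsf T}\Big\|_{\mathrm{op}}.$$
The choice $\tau=\beta$ therefore gives $\limsup\mathbb E\Gamma\le d\log(e\beta)+4d$.

Given the pairs, $\sqrt n\,\Theta$ is a constant, plus a function of $U$ converging in law to $\mathcal N(0,I_d/2)$, plus $\mathcal N(0,I_d/\beta)$ noise. Lower semicontinuity of mutual information and Fatou's lemma give $\liminf\mathrm{CMI}\ge\frac d2\log(1+\beta/2)$. Thus Theorem 6 is tight here up to an absolute constant, for all $d$ and all $\beta\ge1$.

## V. Final Remarks

Under (A1) and (A2), the solution to the ERM-RER problem can overfit only through the dimension and the data points that it fails to fit. Neither a low temperature nor a small reference mass of good models causes overfitting by itself. The results cover noiseless labels, as in [1], and the noisy labels mentioned there as an extension.

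The constants have not been optimized, and the bounds are informative only for $n\gtrsim d$. Convexity is used in an essential way. In particular, the results do not decide whether every class of VC dimension $d$ has a consistent learner with CMI $O(d)$.

## Appendix A: Standard Facts on Log-Concave Densities

**Lemma 1.** *Let $W$ be closed convex, with $0<N=\int e^{-W}<\infty$.*

*(i) $W$ attains its minimum. For each $t>\min W$, the set $\{W\le t\}$ is compact with nonempty interior.*

*(ii) For $\tau\ge1$, the integral $N_\tau=\int e^{-W/\tau}$ is positive and finite, and $e^{-W}/N\le\tau^de^{-W/\tau}/N_\tau$.*

*(iii) If $\Theta$ has density $e^{-W}/N$ and $W(\theta^\star)<\infty$, then $\mathbb E\,e^{(W(\Theta)-W(\theta^\star))/2}\le2^d$.*

*Proof:* (i) All sublevel sets are closed, convex and of finite volume. Sufficiently high ones have positive volume, so they are bounded. Hence a minimizer $\theta_0$ exists. Contracting a high sublevel set towards $\theta_0$ proves the claim on interiors.

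(ii) Normalize so that $W(\theta_0)=0$. Convexity gives $W(\theta)/\tau\ge W(\theta_0+(\theta-\theta_0)/\tau)$, so $N_\tau\le\tau^dN$. Also $e^{-W}\le e^{-W/\tau}$.

(iii) The expectation equals
$$\frac1N\int e^{-(W(\theta)+W(\theta^\star))/2}\mathrm d\theta\le\frac1N\int e^{-W((\theta+\theta^\star)/2)}\mathrm d\theta=2^d.\qquad∎$$

When $B=+\infty$, apply (iii) to $W=V+\mathsf L_{\boldsymbol z}/\lambda$. By Markov's inequality, with probability at least $1-\epsilon/2$,
$$\mathsf L_{\boldsymbol Z}(\Theta)-\mathsf L_{\boldsymbol Z}(\theta^\star)\le\lambda\big(\Delta+2d+2\log(2/\epsilon)\big).\tag{9}$$
By Jensen's inequality, the expectation of the left side is at most $\lambda(\Delta+2d)$.

## Appendix B: Proof of Theorem 3

Write $A^\circ=\{y:\langle y,\theta\rangle\le1\text{ for all }\theta\in A\}$, and let $\kappa_d$ be the volume of the Euclidean unit ball. Three classical results are used [24], [25].

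- *Helly.* A finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.
- *Blaschke–Santaló and Bourgain–Milman.* There is an absolute $c>0$ such that $c^d\kappa_d^2\le|E||E^\circ|\le\kappa_d^2$ for every origin-symmetric convex body $E$.
- *Rogers–Shephard.* Every convex body $M$ satisfies $|M-M|\le4^d|M|$.

Since $\mathcal C\neq\emptyset$, Helly's theorem has the following consequence.

**(H)** A convex set disjoint from $\mathcal C$ is disjoint from $\mathcal C_J$ for some $J$ with $|J|\le d$.

*Step 1: Certificates.* Apply Lemma 1(i) to the function equal to $\Phi$ on $\mathcal C$ and to $+\infty$ elsewhere. After translating and rescaling $\nu$, assume that $0\in\mathcal C$ and $\min_{\mathcal C}\Phi=\Phi(0)=0$. Put
$$M=\mathcal C\cap\{\Phi\le d\},\qquad M_I=\mathcal C_I\cap\{\Phi\le d\},\qquad K=(M-M)^\circ.$$
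Then $M$ is a convex body, and $K$ is a symmetric convex body contained in $M^\circ$.

Applying (H) to $\{\Phi<0\}$ gives $J_*$ with $|J_*|\le d$ and $\Phi\ge0$ on $\mathcal C_{J_*}$. For $y\in K$, apply (H) to $\{\Phi\le d\}\cap\{\langle y,\cdot\rangle>1\}$. This gives $J_y$ with $|J_y|\le d$ such that $y\in M_I^\circ$ whenever $I\supseteq J_y$.

*Step 2: A large part of the polar survives.* Let $T_1$ and $T_2$ be independent, each containing every index independently with probability $1/4$. Since $7/16<1/2$, they can be coupled with $T$ so that $T\supseteq T_1\cup T_2$.

The set $A=K\cap M_{T_1}^\circ$ is compact and convex. Each $y\in K$ lies in $A$ with probability at least $4^{-d}$, so $\mathbb E|A|\ge4^{-d}|K|$. Since $|A|\le|K|$, the event
$$|A|\ge\tfrac12\,4^{-d}|K|\tag{10}$$
has probability at least $\frac124^{-d}$. Fix $T_1$ satisfying (10).

*Step 3: Centering.* The function $a\mapsto|A\cap(2a-A)|$ vanishes outside $A$ and has integral $2^{-d}|A|^2$. Hence there is $a\in A$ for which the symmetric body $E=(A-a)\cap(a-A)$ has $|E|\ge2^{-d}|A|$.

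Because $K$ is symmetric, $-a\in K$. With conditional probability at least $4^{-2d}$, the set $T_2$ contains $J_{-a}\cup J_*$. On this event, the convex set $M_T^\circ$ contains both $A$ and $-a$. It therefore contains $(A-a)/2\supseteq E/2$, so $M_T\subseteq2E^\circ$. The volume inequalities and (10) give
$$|M_T|\le\frac{2^d\kappa_d^2}{|E|}\le\frac{2\cdot16^d\kappa_d^2}{|K|}\le2(16/c)^d|M-M|\le2(64/c)^d|M|.$$

*Step 4: From volume to $\nu$.* On the same event, $\Phi\ge0$ on $\mathcal C_T$. Convexity and $\Phi(0)=0$ give $\mathcal C_T\cap\{\Phi\le t\}\subseteq\max\{1,t/d\}\,M_T$. Therefore
$$\nu(\mathcal C_T)=\int_0^\infty e^{-t}\,|\mathcal C_T\cap\{\Phi\le t\}|\,\mathrm dt\le\Big(1+\frac{d!}{d^d}\Big)|M_T|\le2|M_T|.$$
Also $\nu(\mathcal C)\ge e^{-d}|M|$. Thus $\nu(\mathcal C_T)\le4(64e/c)^d\nu(\mathcal C)$ with probability at least $\frac1264^{-d}$. ∎

## Appendix C: Proof of Theorem 4

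Fix $\boldsymbol z$. Discard all $\theta$ for which some seed has $q_\omega(\theta)>0$ and $\int q_\omega=0$. There are countably many seeds, so this is a null set. Fix a remaining $\theta$ with $p_{\boldsymbol z}(\theta)>0$.

Let $R=\{i:\ell(\theta,z_i)=B\}$. Round a minimizer in Definition 1 up to a power of two, denoted $\tau$. For $i\notin R$, put $t_i=f_i(\theta)/\tau$, and let $S=\sum_{i\notin R}\min\{1,t_i^2\}$. Then
$$d\log(e\tau)+S+|R|\le2\Gamma(\theta,\boldsymbol z).\tag{11}$$

*Step 1: Removing the truncation and raising the temperature.* Let $W=V+\sum_{i\notin R}f_i$. In the denominator of (1), bound $\ell(\cdot,z_i)$ from above by $B$ for $i\in R$ and by $h(\cdot,z_i)$ otherwise. These bounds are equalities at $\theta$. Hence $\int e^{-W}<\infty$ and $p_{\boldsymbol z}(\theta)\le e^{-W(\theta)}/\int e^{-W}$. The integral is positive because $e^{-W}$ is one of the functions $q_\omega$. Lemma 1(ii) gives
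$$p_{\boldsymbol z}(\theta)\le\tau^d\,e^{-W(\theta)/\tau}/N_\tau,\qquad N_\tau=\int e^{-W/\tau}.\tag{12}$$

*Step 2: Forced marks.* Let $O=\{i\notin R:|t_i|>1/4\}$, so that $|O|\le16S$. Let $I$ be the complement of $R\cup O$. Condition the seed on having the chosen $\tau$, mark $0$ on $R$, and mark $2$ on $O$. This event has probability at least $(2\tau)^{-1}4^{-|R|-16S}$.

*Step 3: Averaging.* Obtain $\omega'$ from $\omega$ by changing every mark $0$ in $I$ to $1$. For $i\in I$, the mark $\omega_i'$ equals $1,2,3$ with probabilities $\frac12,\frac14,\frac14$. For all $t\in(-\infty,+\infty]$,
$$\tfrac12w_1(t)+\tfrac14w_2(t)+\tfrac14w_3(t)\le e^{-t}.$$
Thus $\mathbb E\int q_{\omega'}\le N_\tau$. With probability at least $3/4$,
$$\int q_{\omega'}\le4N_\tau.\tag{13}$$

The function $\psi=-\log w_3$ is closed convex and nondecreasing, with $\psi'(t)=3/(3-2e^t)$ for $t<\log\frac32$. It satisfies $\psi(0)=0$ and $\psi'(0)=3$. On $[-\frac14,\frac14]$, one has $\psi'\le7$ and $\psi''\le42$.

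For $i\in I$, the variable $-\log w_{\omega_i'}(t_i)$ therefore has mean at most $t_i+6t_i^2$ and variance at most $13t_i^2$. Use Chebyshev's inequality and $2\sqrt{13S}\le S+13$. With probability at least $3/4$,
$$q_\omega(\theta)=q_{\omega'}(\theta)\ge\exp\big(-W(\theta)/\tau-7S-13\big).\tag{14}$$
The equality holds because $t_i\le1/4$ on $I$. So $\omega'$ satisfies both (13) and (14) with probability at least $1/2$.

*Step 4: Deleting constraints.* Fix such an $\omega'$ and let $J=\{i:\omega_i'=1\}$. Given $\omega'$, the set $T=\{i:\omega_i=1\}$ is a uniformly random subset of $J$. Define
$$\mathcal C_i=\{f_i\le\tau/4\}\quad(i\in J),\qquad\frac{\mathrm d\nu}{\mathrm d\theta}=e^{-V/\tau}\prod_{i:\,\omega'_i\in\{2,3\}}w_{\omega'_i}(f_i/\tau).$$
The negative logarithm of this density is closed convex. Moreover, $\nu(\mathcal C_J)=\int q_{\omega'}$ and $\nu(\mathcal C_T)=\int q_\omega$. The first quantity is finite by (13). It is positive by (14) and the choice of $\theta$.

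By Theorem 3, with probability at least $e^{-Cd}$, one has $0<\int q_\omega\le4e^{Cd}N_\tau$. Combining this with (12) and (14) gives
$$\pi_{\omega,\boldsymbol z}(\theta)\ge\tau^{-d}e^{-7S-15-Cd}\,p_{\boldsymbol z}(\theta).$$
The total probability is at least $(4\tau)^{-1}4^{-|R|-16S}e^{-Cd}$. In view of (11), this proves (7). ∎

## Appendix D: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $\xi_i=\mathbf 1\{\omega_i=0\}$ and
$$M_\omega(\theta)=\exp\Big(\sum_i\xi_i\big(X_i-X_i^2/2-\sigma^2(\theta)/2\big)\Big).$$
As in [26], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb E_{\boldsymbol Z}M_\omega(\theta)\le1$ for fixed $\omega$ and $\theta$. The variables $M_\omega(\theta)$ and $\pi_{\omega,\boldsymbol Z}(\theta)$ depend on disjoint sets of data points. Hence
$$\mathbb E_{\boldsymbol Z}\int\mathbb E_\omega\big[\pi_{\omega,\boldsymbol Z}(\theta)M_\omega(\theta)\big]\mathrm d\theta\le1.\tag{15}$$

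Now fix the dataset and a model $\theta$ satisfying (7). Hoeffding's lemma gives $\mathbb E_\omega\exp(G/4-\sum_i\xi_iX_i)\le e^{v/8}$. Outside a set of seeds of probability at most $\frac12e^{-C_0\Gamma}$,
$$\sum_i\xi_iX_i\ge G/4-v/8-C_0\Gamma-\log2.$$
This event and the event in (7) hold together with probability at least $\frac12e^{-C_0\Gamma}$. Therefore
$$\mathbb E_\omega\big[\pi_{\omega,\boldsymbol Z}(\theta)M_\omega(\theta)\big]\ge\tfrac14\,p_{\boldsymbol Z}(\theta)\exp\big(G/4-5v/8-3C_0\Gamma\big).$$
Substitution in (15) proves (8). ∎

*Proof of Theorem 6.* The argument is a chain-rule version of hypercontractivity for the erasure channel [27], and is given in full.

Given $(U,\Theta)$, draw the seed conditioned on the event in (7). Its relative entropy from the unconditioned law is at most $C_0\Gamma$. By data processing,
$$n\log4-H(\omega_1,\dots,\omega_n\mid U,\Theta)\le C_0\mathbb E\Gamma.\tag{16}$$

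Let $Y_i=(\omega_i,U_i\mathbf 1\{\omega_i\ne0\})$ and $Y=(\tau,Y_1,\dots,Y_n)$. Let $m$ be the number of zero marks. Consider the measure $2^{-n}\Pr(\omega)\pi_{\omega,\boldsymbol z_u}(\theta)\,\mathrm d\theta$, where $\Pr(\omega)$ is the unconditioned law. The joint law of $(U,\omega,\Theta)$ has density at most $e^{2C_0\Gamma}$ with respect to it. This measure has mass at most one, and under it the $m$ hidden bits are uniform given $(Y,\Theta)$. The chain rule for relative entropy gives
$$\mathbb E[m]\log2-H(U\mid Y,\Theta)\le2C_0\mathbb E\Gamma.\tag{17}$$

Put $\mathcal F_i=(\Theta,U_1,\omega_1,\dots,U_{i-1},\omega_{i-1})$. Conditionally on a value of $\mathcal F_i$, define
$$\alpha_i=\Pr(\omega_i=0)\big(\log2-H(U_i\mid\omega_i=0)\big),\qquad\beta_i=\log4-H(\omega_i\mid U_i).$$
Since conditioning reduces entropy,
$$H(U\mid Y,\Theta)\le\sum_iH(U_i\mid\mathcal F_i,Y_i),\qquad H(\omega_1,\dots,\omega_n\mid U,\Theta)\le\sum_iH(\omega_i\mid\mathcal F_i,U_i).$$
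Thus (16) and (17) give $\sum_i\mathbb E(\alpha_i+\beta_i)\le3C_0\mathbb E\Gamma$.

Still conditionally on $\mathcal F_i$, let $a_u=\Pr(U_i=u)$ and $b_u=\Pr(U_i=u,\omega_i=0)$. Pinsker's inequality gives
$$|b_0-b_1|\le\sqrt{2\alpha_i},\qquad\sum_u|b_u-a_u/4|\le\sqrt{\beta_i/2}.$$
Bounding relative entropy by the $\chi^2$-divergence,
$$\log2-H(a_0,a_1)\le(a_0-a_1)^2\le16\big(\sqrt{2\alpha_i}+\sqrt{\beta_i/2}\big)^2\le40(\alpha_i+\beta_i).$$
Consequently,
$$I(\Theta;U)\le\sum_i\big(\log2-H(U_i\mid\mathcal F_i)\big)\le120\,C_0\mathbb E\Gamma.$$
The two special cases follow from (2), and from (3) with the expectation bound after (9). ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For each integer $m\ge1$, let
$$s_m(\theta)=\min\Big\{\tfrac18,\sqrt{m/(nr(\theta))}\Big\},$$
with $s_m=1/8$ when $r=0$. Apply (8) to $\pm s_mg$. For these functions,
$$v\le s_m^2n(\hat r+2r)\le s_m^2n(3r+|r-\hat r|)\le3m+\tfrac18s_mn|r-\hat r|.$$
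Use Markov's inequality with failure probability $\epsilon2^{-m-1}$ for each $m$ and each sign. With probability at least $1-\epsilon$, for all $m$,
$$\tfrac18s_mn|r-\hat r|\le3m+3C_0\Gamma+\log(2^{m+3}/\epsilon).$$
Taking $m=\lceil\Lambda\rceil$ gives $|r-\hat r|\le C(\sqrt{r\Lambda/n}+\Lambda/n)$. This implies $r\le2\hat r+C\Lambda/n$, and substitution proves (5). ∎

*Proof of Corollary 1.* For (a) and (b), let $h(\cdot,z)$ be $0$ on $\mathcal C_z$ and $+\infty$ elsewhere. Take $B=1$ and $B=+\infty$, respectively. Apply Theorem 1 and (2) with $g=\mathbf 1\{\theta\notin\mathcal C_z\}$.

For this $h$, the density $\pi_{\omega,\boldsymbol z}$ does not depend on $\lambda$. Since (7) holds separately for each dataset, the proofs of (8) and (5) remain valid when $\lambda$ depends on $\boldsymbol z$.

For (c), combine Theorem 1 with (3) and (9). The last claim uses $g=\min\{1,\ell/(n\lambda)\}$, for which $\hat r\le\mathsf L_{\boldsymbol Z}/(n\lambda)\le C\Lambda/n$. ∎

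## Appendix F: Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Replace $\ell$ by $x$, which preserves (1) and (A2). Write $\mu(\cdot)$ for integration over $z$ at $\theta=\Theta$, and use the subscript $i$ for evaluation at $(\Theta,Z_i)$.

Put $s=\eta/72$. On $\{V<\infty\}$, let $y=s\bar x/b$ and $g=y-40y^2$, and let $g=0$ elsewhere. Since $|y|\le1/72$, one has $|g|\le2|y|$. Hence
$$v\le2\sum_ig_i^2+2n\mu(g^2)\le8\sum_iy_i^2+8n\mu(y^2).$$
By (8), with probability at least $1-\epsilon/2$, one has $G\le4v+12C_0\Gamma+4\log(8/\epsilon)$. Rearranging,
$$n\mu(y-72y^2)\le\sum_iy_i-8\sum_iy_i^2+12C_0\Gamma+4\log(8/\epsilon).\tag{18}$$

Write $sx_i/b=y_i+u_i$, where $u_i\ge0$. In Definition 1, choose $\tau=\max\{1,kb/(sn\lambda)\}$ with $k=24C_0$. The $i$-th summand there is at most
$$\min\{1,(y_i+u_i)^2/k^2\}\le2y_i^2/k^2+2u_i/k.$$
Therefore $12C_0\Gamma\le12C_0d\log(e\tau)+\sum_iy_i^2+\sum_iu_i$. Inequality (18) becomes
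$$\frac{sn}b\,\mu\Big(\bar x-\frac\eta b\bar x^2\Big)\le\frac sb\sum_ix_i+12C_0d\log(e\tau)+4\log\frac8\epsilon.$$
Divide by $sn/b$ and bound $\frac1n\sum_ix_i$ by (9). This proves (6). ∎

*Proof of Corollary 2.* (a) Here $x\ge-\ell(\theta^\star,\cdot)\ge-b$. It follows that
$$\bar x^2\le b\big(\bar x+2\ell(\theta^\star,\cdot)\big),\qquad\min\{\ell,b\}\le\bar x+\ell(\theta^\star,\cdot).$$
Take $\eta=b/(n\lambda)\le1/2$. Then (6) gives $(1-\eta)\mu(\bar x)\le2\eta L^\star+C\lambda\Lambda$. The choice of $\lambda$ yields the claim.

(b) Restrict $\mathcal Z$ to $\{\rho_{\theta^\star}>0\}$. Then $x=\log(\rho_{\theta^\star}/\rho_\theta)\ge-b$ and $\mu(e^{-x})\le1$. Jensen's inequality gives $\mu(e^{-2x/b})\le1$.

For $t\in[-2,+\infty]$ and $\bar t=\min\{t,2\}$, one has $e^{-t}-1+\bar t\ge\bar t^{\,2}/4$. With $t=2x/b$, this gives $\mu(\bar x^2)\le2b\,\mu(\bar x)$. Since $b\ge2$, also $1-e^{-x/2}\le\bar x/2$. Hence
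$$1-\int\sqrt{\rho_\Theta\,\rho_{\theta^\star}}=\mu(1-e^{-x/2})\le\tfrac12\mu(\bar x)\le\mu\Big(\bar x-\frac{\bar x^2}{4b}\Big).$$
Apply (6) with $\eta=1/4$ and $\lambda=1/n$. ∎
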